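\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{\bf Minimax Semiparametric Regression for Spatial Data on a Fixed Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a nonlinear function of several spatial covariates can be separated from a Gaussian spatial random effect, given one noisy map of a bounded planar region. For $d\ge2$ Mat\'ern covariates of smoothness $H<1$ with known law, a random effect of smoothness $\nu$, and a $\beta$-H\"older mean function, the minimax squared error modulo the intercept is, up to logarithmic factors,
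\[
n^{-\frac{2\beta}{2\beta+d_*}}\ \vee\ n^{-\left(1-\frac{H}{1+\nu}\right)\frac{2\beta}{2\beta+d_*-2}},\qquad d_*=d\wedge\frac2H .
\]
A sparse ReLU network trained by least squares is inconsistent in this setting. The same network attains the minimax rate when it is trained on a suitably filtered response. We also find the sharp threshold for uniform consistency conditionally on the covariate maps. It is $\beta_c=\kappa/\{H(\kappa+2(\nu\wedge1))\}$, where $\kappa=(Hd-4)_+$. Below the threshold the conditional minimax risk stays away from zero almost surely, although the unconditional one decays polynomially.
\end{abstract}

\section{Introduction}

Many spatial data sets consist of a single region, observed at high resolution, with a response and several covariate maps. The response is modeled as a function of the covariates, plus a spatial random effect, plus measurement error. The first two components are both continuous surfaces over the same region, and only one copy of each is available. We ask whether they can be told apart when the function is unknown, and at what rate.

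\citet{Li} proposed to estimate the function with a sparse deep neural network (DNN), building on \citet{SH}. Their risk bound contains the factor $\tr(\Gamma_n^2)/n^2$, where $\Gamma_n$ is the covariance matrix of the random effect. Their simulations cover both expanding and fixed domains. On a fixed domain, however, this factor has a positive limit and the bound does not tend to zero. \citet{ZD} train networks with a generalized least squares loss. Their theory assumes that the error covariance has bounded eigenvalues, which also excludes a fixed domain. \citet{Yang} obtained minimax rates under general dependent errors, but for covariates drawn independently at each site.

For spatially dependent covariates on a fixed domain, most of the theory concerns a linear mean. \citet{BW} study the consistency of generalized least squares. \citet{DS} characterize when a slope is estimable, allowing for confounding, and estimate it by local differencing. \citet{Huang} gives minimax rates for a slope and shows that a smooth function of one sufficiently rough covariate is identified. We know of no minimax rate for a nonparametric function of several spatial covariates on a fixed domain, and of no sharp condition for its consistent estimation. The multivariate problem has a difficulty of its own. The values of one continuous covariate fill an interval. The values of several form a random set that may have bottlenecks or be a thin fractal, and information must be carried across this set.

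We give three results. First, we determine the minimax rate, up to logarithms, for every number $d\ge2$ of nondifferentiable Mat\'ern covariates and every smoothness of the mean function and of the random effect. The exponent stops deteriorating once $d$ reaches $2/H$, with no structural assumption on the mean function. Second, we show that the least squares network is inconsistent and that filtering the response makes it optimal. Third, we find the smoothness threshold for uniform consistency when the covariate maps are treated as fixed, as is customary in geostatistics. With enough covariates, a function below the threshold can imitate the random effect exactly.

Several tools are borrowed. We split the covariate field into scales by the method of \citet{Bau}. The filter combines local differencing, Gaussian integration by parts \citep{CStein}, and augmented inverse probability weighting \citep{RRZ}. Its variance is the kinetic energy, in the sense of \citet{BB}, of a stochastic current \citep{FGGT}. The main new step is a martingale bound for this energy that needs no lower bound on the design density. The threshold result uses Mat\'ern versions of the classical moment estimates for double points of Gaussian fields \citep[see][]{Tal}. Its counterexamples are nonconstant functions whose derivatives vanish on a connected set, a phenomenon discovered by \citet{Whi}. The contrast between the two risks is in the spirit of \citet{RR}.

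Section \ref{sec:model} sets out the model and the estimator. Section \ref{sec:theory} describes the filter and states the results, and Section \ref{sec:concl} discusses their limits. All proofs are in the Appendix.

\section{Model and Estimator}\label{sec:model}

\subsection{Model Setup}

Divide $\cS=[0,1]^2$ into $n=m^2$ equal square pixels, where $m$ is a power of two. Their centers form the set $\cS_n$ of sites. At each site we observe $x(s)\in[0,1]^d$ and
\begin{equation}\label{eq:model}
y(s)=f_0(x(s))+e_1(s)+e_2(s),
\end{equation}
where $x$, $e_1$ and $e_2$ are independent. This is the model of \citet{Li}. The function $f_0$ lies in the H\"older ball $\cH^\beta(B)$ of Definition \ref{def:holder}, with $\beta,B>0$.

\begin{assumption}\label{as:e}
The field $e_1$ is centered, stationary and Gaussian on $\R^2$. Its spectral density lies between two positive multiples of $(1+|\omega|)^{-2\nu-2}$, where $\nu>0$. The $e_2(s)$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$.
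\end{assumption}

\begin{assumption}\label{as:x}
We have $x(s)=\Psi(Z(s))$. The $d\ge2$ coordinates of $Z$ are independent centered Gaussian Mat\'ern fields with spectral density $c_0(\varkappa^2+|\omega|^2)^{-H-1}$, where $0<H<1$ and $c_0,\varkappa>0$. The map $\Psi:\R^d\to(0,1)^d$ is a smooth diffeomorphism whose derivatives of each order are bounded. The map $\Psi$ and the law of $Z$ are known.
\end{assumption}

\begin{example}\label{ex}
Let $\Psi(z)$ be the standard normal distribution function applied to each coordinate of $Az$, with $A$ invertible. The covariates are then cross-correlated Mat\'ern fields rescaled to $(0,1)$. The choice $H=\nu=1/2$ covers exponential covariances for both $Z$ and $e_1$.
\end{example}

The intercept cannot be estimated consistently on a fixed domain, because constants lie in the Cameron--Martin space of $e_1$. We therefore use the in-sample loss of \citet{Li} modulo constants. Put
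\[
\|v\|_n^2=\frac1n\sum_{s\in\cS_n}v(s)^2,\qquad \|v\|_\circ=\min_{c\in\R}\|v-c\|_n,\qquad R_n(\hat u,f_0)=\E\|\hat u-f_0\circ x\|_\circ^2 ,
\]
where $\hat u\in\R^{\cS_n}$ is any estimator. The minimax risk and the conditional minimax risk are
\[
\mathcal R_n=\inf_{\hat u}\sup_{f_0\in\cH^\beta(B)}R_n(\hat u,f_0),\qquad
\mathcal R_n(x)=\inf_{\hat u}\sup_{f_0\in\cH^\beta(B)}\E\big[\|\hat u-f_0\circ x\|_\circ^2\mid x\big].
\]
The second is the fixed-design minimax risk for the realized maps. Finally, define
\begin{equation}\label{eq:rate}
d_*=d\wedge\frac2H,\qquad
\varsigma_n=n^{-\frac{2\beta}{2\beta+d_*}}\vee n^{-\left(1-\frac{H}{1+\nu}\right)\frac{2\beta}{2\beta+d_*-2}} .
\end{equation}

\subsection{Deep Neural Network (DNN) Estimator}

We use sparse ReLU networks whose weights and biases are bounded by one. By Theorem 5 of \citet{SH}, for every integer $a\ge1$ and every large integer $b$, each $g\in\cH^\beta(3B)$ is within $O(b2^{-a}+b^{-\beta/d})$ in supremum norm of such a network with depth $O(a)$, width $O(b)$ and $O(ab)$ nonzero parameters. The architecture does not depend on $g$. Take $b\asymp\varsigma_n^{-d/(2\beta)}$ and $a$ a large multiple of $\log n$. Let $\mathcal F_n$ be the class of networks of this architecture and sparsity that are bounded by $4B$. Then
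\begin{equation}\label{eq:approx}
\sup_{g\in\cH^\beta(3B)}\ \inf_{\tilde f\in\mathcal F_n}\|\tilde f-g\|_\infty^2\lesssim\varsigma_n .
\end{equation}
We compare the estimators
\[
\hat f_{\rm LS}\in\argmin_{\tilde f\in\mathcal F_n}\|y-\tilde f\circ x\|_n,\qquad
\hat f\in\argmin_{\tilde f\in\mathcal F_n}\|\hat u_n-\tilde f\circ x\|_n .
\]
The first is that of \citet{Li}. In the second, $\hat u_n$ is the filtered response described next, centered to have mean zero over the sites.

\section{Computation and Theoretical Results}\label{sec:theory}

\subsection{Computational Aspects}

The filter is linear in $y$. It uses $\beta$, $\nu$ and the law of the covariates, but neither $\sigma$ nor the covariance function of $e_1$. It has four steps, whose formulas are given in Appendix \ref{app:one}.

\begin{enumerate}
\item Draw the coarse and fine components of $Z$ from their Gaussian conditional law given the observed covariates.
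\item Multiply a local difference of $y$ by the finest component of $Z$. Differencing suppresses $e_1$, and the product is conditionally unbiased for a smoothed gradient of the mean function.
\item Write each cosine coefficient of the smoothed trend as an integral of this gradient over covariate space. Estimate the integral by inverse probability weighting, which pools all sites with similar covariates. Local polynomial fits at nearby sites reduce the variance without adding bias.
\item Undo the smoothing by a local polynomial correction.
\end{enumerate}

The third step must be free of bias, since small local biases would accumulate when gradients are integrated across the region.

\subsection{Theoretical Results}

\begin{theorem}\label{thm:rate}
Under Assumptions \ref{as:e} and \ref{as:x}, for every $\beta>0$ there are constants $c,C>0$ such that, for all large $n$,
\[
\frac{c\,\varsigma_n}{\log n}\le\mathcal R_n\le\sup_{f_0\in\cH^\beta(B)}R_n(\hat u_n,f_0)\le C\varsigma_n(\log n)^C .
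\]
The logarithm in the lower bound can be omitted unless $Hd=2$.
\end{theorem}

The number $d_*$ is the Hausdorff dimension of the set of covariate values, and the first term of \eqref{eq:rate} is the rate of \citet{Stone} in that dimension. The second term is the price of the random effect. It corresponds to observing the gradient of $f_0$, which replaces $d_*$ by $d_*-2$, with the reduced sample size $n^{1-H/(1+\nu)}$. The random effect leaves the exponent unchanged exactly when
\[
H(2\beta+d_*)\le2+2\nu .
\]
For $d\ge2/H$ this reads $\beta H\le\nu$. In Example \ref{ex} with $H=\nu=1/2$ and any $d\ge4$, the rate is $n^{-\beta/(\beta+2)}$ for $\beta\le1$ and $n^{-2\beta/(3\beta+3)}$ for $\beta\ge1$.

\begin{corollary}\label{cor}
Under the same assumptions,
\[
\sup_{f_0\in\cH^\beta(B)}R_n(\hat f\circ x,f_0)\le C\varsigma_n(\log n)^C
\]
for all large $n$, whereas $\liminf_nR_n(\hat f_{\rm LS}\circ x,f_0)>0$ for every $f_0\in\cH^\beta(B)$.
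\end{corollary}

A composition of layers with smoothness indices $\beta_i\ge1$ has smoothness $\min_i\beta_i$. The corollary thus gives a polynomial fixed-domain rate for such compositional classes of \citet{Li}. We do not claim that it is optimal over these smaller classes.

We now fix the covariate maps. Let
\[
\kappa=(Hd-4)_+,\qquad \beta_c=\frac1H\cdot\frac{\kappa}{\kappa+2(\nu\wedge1)} .
\]

\begin{theorem}\label{thm:thr}
Under Assumptions \ref{as:e} and \ref{as:x}, the following hold for almost every realization of $x$.
\begin{enumerate}
\item[(a)] If $\beta>\beta_c$, then $\mathcal R_n(x)\to0$.
\item[(b)] If $0<\beta<\beta_c$, then $\liminf_n\mathcal R_n(x)>0$.
\end{enumerate}
\end{theorem}

The threshold is set by pairs of nearby locations with almost equal covariates. At such a pair the mean function nearly cancels, which reveals an increment of the random effect. Adding covariates makes these pairs rarer. When $H=\nu=1/2$, every H\"older class is estimable for $d\le8$, and $\beta_c=2(d-8)/(d-6)$ for $d>8$. So Lipschitz functions are uniformly estimable from nine fixed maps but not from eleven, although the unconditional rate is $n^{-1/3}$ in both cases. The two theorems are compatible because the least favorable functions in (b) depend on the maps.

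\section{Conclusion}\label{sec:concl}

A single map of a bounded region suffices to learn a smooth function of any fixed number of rough covariates at the rate \eqref{eq:rate}, and a deep network attains this rate after filtering. When $\beta<\beta_c$, any such guarantee must rely on the randomness of the covariates.

We have not determined the exact logarithmic factors, the boundary case $\beta=\beta_c$, or the conditional rate above the threshold. Differentiable covariates, an unknown covariate law, and adaptation to $\beta$ and $\nu$ are not treated. The filter was designed to establish the rate, and its finite-sample behavior has not been examined.

\appendix
\section{Appendix}

\subsection{Notation and Definition}

Constants may depend on the model parameters, but not on $n$ or $f_0$. We write $a\lesssim b$ for $a\le Cb$, and $a\preceq b$ for $a\le C(\log n)^Cb$. The sample size is always taken to be large.

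\begin{definition}\label{def:holder}
Let $p$ be the largest integer strictly below $\beta$. The ball $\cH^\beta(B)$ consists of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,p$ are bounded by $B$, and whose partial derivatives of order $p$ are $(\beta-p)$-H\"older with constant $B$.
\end{definition}

Write $f=f_0\circ\Psi$, $u=f\circ Z$ and $e=e_1+e_2$. The function $f$ is bounded, and it differs from its Taylor polynomial of degree $p$ at any point $a$ by at most $C|z-a|^\beta$. Let $\phi_\tau$ be the $N(0,\tau^2I_d)$ density, and let $P_\tau g=g*\phi_\tau$. Put
\[
\ell_0=n^{-1/(2+2\nu)},\qquad h_*=\varsigma_n^{1/(2\beta)} .
\]
Then \eqref{eq:rate} is equivalent to
\begin{equation}\label{eq:bal}
n\,h_*^{2\beta+d_*-2}\,(h_*\wedge\ell_0^H)^2=1 .
\end{equation}

Let $W^a$ be the $L^2$ Sobolev space of order $a$ on $\R^2$. Let $\cW$ be the Hilbert space of restrictions of $W^{1+\nu}$ to $\cS$, which embeds compactly in $C(\cS)$. Let $\Sigma$ be the covariance matrix of $e$ on $\cS_n$. For finite signed measures $w$ on $\cS$ and for $v\in\cW$,
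\begin{equation}\label{eq:cm}
\Var\int e_1\,dw\asymp\|w\|_{\cW^*}^2,\qquad
v^\top\Sigma^{-1}v=\sup_{a\ne0}\frac{(a^\top v)^2}{a^\top\Sigma a}\lesssim\|v\|_\cW^2 .
\end{equation}
The first relation is Assumption \ref{as:e} in Fourier form, and it implies the second.

A field has \emph{range} $r$ if its restrictions to sets at mutual distance at least $r$ are independent.

\begin{lemma}\label{lem:dec}
We can write $Z=\sum_{j\ge0}Y_j$, where the $Y_j$ are independent, smooth, centered stationary Gaussian fields with i.i.d.\ coordinates, and $Y_j$ has range $2^{1-j}$ for $j\ge1$. Put $U_j=Y_0+\dots+Y_j$ and $\cG_j=\sigma(Y_0,\dots,Y_j)$, and let $h_j^2I_d$ be the covariance of $(Z-U_j)(s)$. Then the following hold.
\begin{enumerate}
\item[(a)] $h_j^2\asymp h_j^2-h_{j+1}^2\asymp4^{-jH}$, and $Y_j(s)$ is independent of $\nabla Y_j(s)$.
\item[(b)] The variable $\Theta_j=\max_{i\le j}\sup_\cS(|U_i|+2^{-i(1-H)}|\nabla U_i|)$ satisfies $\PP(\Theta_j>a)\le C4^je^{-a^2/C}$.
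\item[(c)] For $r\le2$, each coordinate of $Z(s)$ has conditional variance $\gtrsim r^{2H}$ given $\{Z(t):|t-s|\ge r\}$. Also $\E|Z(s)-Z(t)|^2\asymp|s-t|^{2H}$ for $|s-t|\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We follow \citet{Bau}. Take a nonzero, real, even $\psi\in C_c^\infty(-\frac12,\frac12)$. Put $\varphi=\hat\psi^2\ge0$ and $\lambda(\omega)=(\varkappa^2+|\omega|^2)^{1/2}$. By scaling, the Mat\'ern spectral density equals
\[
c\int_0^\infty t^{2H+1}\varphi(t\lambda(\omega))\,dt .
\]
Let the spectral density of $Y_0$ be the part $t\ge1$, and that of $Y_j$ the part $2^{-j}\le t\le2^{1-j}$. The function $\varphi(t\lambda)$ is a superposition of the functions $\cos(a\lambda)$ with $|a|<t$, which are entire of exponential type $|a|$ in $\omega$. The Paley--Wiener theorem gives the ranges.

We have $\int\varphi(t\lambda)\,d\omega\asymp t^{-2}$ for $t\le1$, which gives the variances in (a). A smooth stationary scalar field is uncorrelated with its gradient at the same point, which completes (a). Next, $\int|\omega|^{2i}\varphi(t\lambda)\,d\omega\lesssim t^{-2-2i}$, so $\E|\nabla^iU_j|^2\lesssim4^{j(i-H)}$ for $i\ge1$. Borell's inequality on squares of side $2^{-j}$ and a union bound give (b). For (c), the variable $(Z-U_j)(s)$ is independent of $U_j(s)$ and of the conditioning variables when $2^{-j}\le r$. The upper bound on increments follows from the spectral density.
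\end{proof}

Let $\Omega_j=\{\Theta_j\le\log n\}\in\cG_j$. When $2^j\le m$, the probability of $\Omega_j^c$ decays faster than any power of $n$.

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:one}

We let the estimator use the fields $Y_j$. This is legitimate. The response depends on them only through $Z|_{\cS_n}$, so drawing them from their conditional law given $Z|_{\cS_n}$ reproduces the joint law. Averaging the estimator over the draw does not increase the convex risk.

Fix integers $J<K$ such that $\ell=2^{-J}$ and $\ell'=2^{-K}$ satisfy
\begin{equation}\label{eq:JK}
(\log n)/m\le\ell\le n^{-c},\qquad 1/m\le\ell'\le\ell_0
\end{equation}
for a constant $c>0$. Write
\[
U=U_J,\quad h=h_J,\quad \eta^2=h_J^2-h_{J+1}^2,\quad \tau=\eta/2,\quad N=nh_K^2,\quad \E_J=\E[\,\cdot\mid\cG_J].
\]
Thus $h\asymp\eta\asymp\ell^H$. A \emph{cell} $Q$ is a dyadic square of side $\ell$, with center $s_Q$. Sums over $s\in Q$ run over its $n\ell^2$ sites. On $\Omega_J$,
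\begin{equation}\label{eq:lip}
|U(s)-U(t)|\lesssim h\,(|s-t|/\ell)\log n .
\end{equation}
Let $\square_s$ be the pixel of the site $s$. For a vector field $M:\R^d\to\R^d$, define its energy $\cE(M)$ by
\[
\lambda_s(z)=n\int_{\square_s}\phi_\tau(z-U(t))\,dt,\qquad \rho=\frac1n\sum_{s\in\cS_n}\lambda_s,\qquad \cE(M)=\int\frac{|M|^2}{\rho}\,dz .
\]
By \eqref{eq:JK} and \eqref{eq:lip}, $U$ varies by $O(h)$ on each pixel. Hence, on $\Omega_J$,
\begin{equation}\label{eq:lam}
h^{-d}e^{-3|z-U(s)|^2/(4\tau^2)}\lesssim\lambda_s(z)\lesssim h^{-d}e^{-|z-U(s)|^2/(4\tau^2)} .
\end{equation}

The upper bound requires four lemmas. The first bounds the energy of the image under $U$ of a spatial vector field. The other three show that energy controls estimation error.

\begin{lemma}\label{lem:energy}
Let $\theta:\cS\to\R^2$ be deterministic with $|\theta|\le1$, and let
\[
M^\theta(z)=\int_\cS\phi_\tau(z-U(s))\,\nabla U(s)\theta(s)\,ds .
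\]
Then $\E[1_{\Omega_J}\cE(M^\theta)]\preceq h^{2-d_*}$.
\end{lemma}

\begin{proof}
Let $b_j=2^{j(1-H)}\log n$. On $\Omega_J$ we have $|M^\theta|\le b_J\rho$. Since $\int\rho=1$, this gives $\cE(M^\theta)\le b_J^2\preceq h^{2-2/H}$. It remains to prove the bound $h^{2-d}$.

Fix $z$. For $j\le J$ put $\tau_j^2=\tau^2+h_j^2-h_J^2\asymp h_j^2$ and
\[
\rho_j=\int_\cS\phi_{\tau_j}(z-U_j)\,ds,\qquad M_j=\int_\cS\phi_{\tau_j}(z-U_j)\,\nabla U_j\,\theta\,ds .
\]
By Lemma \ref{lem:dec}(a), both are martingales for $(\cG_j)$. They end at $\rho(z)$ and $M^\theta(z)$. Set $v=M_{j-1}/\rho_{j-1}$ and $D=M_j-v\rho_j$. Then $D$ is centered given $\cG_{j-1}$, and $|M_j|^2/\rho_j=|v|^2\rho_j+2v\cdot D+|D|^2/\rho_j$. Therefore
\begin{equation}\label{eq:inc}
\E\frac{|M_j|^2}{\rho_j}=\E\frac{|M_{j-1}|^2}{\rho_{j-1}}+\E\frac{|D|^2}{\rho_j}.
\end{equation}
Let $a_j=4^{-j}h_j^{-d}$. The field $Y_j$ has range $2^{1-j}$, the vectors $Y_j(s)$ and $\nabla Y_j(s)$ are independent, and $\phi_{\tau_j}^2\lesssim h_j^{-d}\phi_{\tau_j}$. On $\Omega_{j-1}$, where $|v|\le b_j$, it follows that
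\[
\Var(\rho_j\mid\cG_{j-1})\lesssim a_j\rho_{j-1},\qquad \E[|D|^2\mid\cG_{j-1}]\lesssim a_jb_j^2\rho_{j-1}.
\]
On $\Omega_j$ we also have $|D|\le2b_j\rho_j$. Split according to whether $\rho_j\ge\rho_{j-1}/2$, and apply Chebyshev's inequality. On $\Omega_{j-1}$ this gives
\[
\E\Big[1_{\Omega_j}\frac{|D|^2}{\rho_j}\,\Big|\,\cG_{j-1}\Big]
\le\frac{2\E[|D|^2\mid\cG_{j-1}]}{\rho_{j-1}}+2b_j^2\rho_{j-1}\PP\Big(\rho_j<\frac{\rho_{j-1}}2\,\Big|\,\cG_{j-1}\Big)\lesssim a_jb_j^2 .
\]
Here $a_jb_j^2\preceq h_j^{2-d}\le h^{2-d}$, because $d\ge2$. We always have $|D|^2/\rho_j\le n^C\Theta_j^2$, so $\Omega_j^c$ contributes $O(1)$ to the last term of \eqref{eq:inc}. Also $\E|M_0|^2/\rho_0\lesssim\E\Theta_0^2\lesssim1$. Summing over $j\le J\lesssim\log n$ gives $\E|M^\theta(z)|^2/\rho(z)\preceq h^{2-d}$, uniformly in $z$.

Integrate this over $|z|\le2\log n$. On $\Omega_J$, the remaining $z$ contribute at most $b_J^2\int_{|z|>\log n}\phi_\tau\lesssim1$.
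\end{proof}

Fix an integer $k\ge\nu+1$. Let $\epsilon_s=(1,0)$ on the left half of $\cS$ and $\epsilon_s=(-1,0)$ on the right half. Define
\[
\Delta_av(s)=\sum_{i=0}^k(-1)^i\binom ki v(s+ia\epsilon_s),\qquad
G_v(s)=h_K^{-2}\,(Z-U_K)(s)\,\Delta_{\ell'}v(s).
\]
Both vanish on constants. Since $Z-U_K$ has range $\ell'$, only the term $i=0$ contributes to the conditional mean of $G_{g\circ Z}(s)$. For $g$ of polynomial growth, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E[G_{g\circ Z}(s)\mid\cG_j]=\nabla P_{h_j}g(U_j(s)),\qquad j\le K .
\end{equation}

\begin{lemma}\label{lem:local}
Let $Q$ be a cell. For $s\in Q$, let $w_s\in\R^d$ be determined by $\cG_J$ and $Y_{J+1}(s)$. Put
\[
\Lambda(v)=\frac1n\sum_{s\in Q}w_s\cdot G_v(s),\qquad
W=\frac1n\sum_{s\in Q}\E_J\big[|w_s|^2(1+|Y_{J+1}(s)|/h)^{2\beta}\big].
\]
Let $g$ and $b$ be $\cG_J$-measurable, with $|g(z)|\le b(1+|z-U(s_Q)|/h)^\beta$ for all $z$. Then, on $\Omega_J$,
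\[
\E_J\Lambda(e)^2\lesssim W/N,\qquad \E_J\Lambda(g\circ Z)^2\preceq b^2\ell^2h^{-2}W .
\]
\end{lemma}

\begin{proof}
If variables $X_s$ are orthogonal at distances above $Cr$, where $r\ge1/m$, then
\begin{equation}\label{eq:fr}
\E\Big(\frac1n\sum_s X_s\Big)^2\lesssim\frac{r^2}n\sum_s\E X_s^2 .
\end{equation}
Given $\cG_K$ and $e$, the summands of $\Lambda(e_1)$ are centered and have range $\ell'$. Assumption \ref{as:e} gives $\E(\Delta_{\ell'}e_1(s))^2\lesssim(\ell')^{2\nu}$. Hence $\E_J\Lambda(e_1)^2\lesssim(\ell')^{2+2\nu}h_K^{-2}W\le W/N$. Given all the $Y_j$, each summand of $\Lambda(e_2)$ is correlated with boundedly many others. So $\E_J\Lambda(e_2)^2\lesssim W/N$.

Write $G=G_{g\circ Z}$, and let $G_j$ be its conditional mean \eqref{eq:stein}. Decompose
\[
G=G_{J+1}+\sum_{j=J+2}^K(G_j-G_{j-1})+(G-G_K).
\]
The corresponding parts of $\Lambda(g\circ Z)$ are orthogonal. Differentiating the Gaussian kernel gives
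\[
|G_j(s)|\lesssim bh_j^{-1}(1+|U_j(s)-U(s_Q)|/h)^\beta .
\]
By \eqref{eq:lip}, it follows that $n^{-1}\sum_{s\in Q}\E_J|w_s|^2|G_j(s)|^2\preceq b^2h_j^{-2}W$. The same bound with $j=K$ holds for $G$ itself. Indeed, given $Y_{J+1}(s)$, any $Y_{J+1}(t)$ is Gaussian with mean of norm at most $|Y_{J+1}(s)|$ and covariance at most $h^2I_d$.

Apply \eqref{eq:fr} to the three kinds of parts, with $r=\ell$, $r=2^{-j}$ and $r=\ell'$ respectively. The total is $\preceq b^2W\sum_{j\ge J}4^{-j}h_j^{-2}\lesssim b^2W\ell^2h^{-2}$, because $H<1$.
\end{proof}

We call $(Y_j)_{j>J}$ the \emph{fine fields}. They jointly have range $\ell$.

\begin{lemma}\label{lem:pilot}
On $\Omega_J$, for each cell $Q$ there is an estimated polynomial $\hat\pi_Q$ of degree at most $p$, and there are random variables $b_Q,c_Q$, such that
\[
|f(z)-\hat\pi_Q(z)-c_Q|\le b_Q(1+|z-U(s_Q)|/h)^\beta\ \text{ for all }z,\qquad
\E_Jb_Q^2\preceq h^{2\beta}+\frac{h^2}{N\ell^2}.
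\]
They depend only on $\cG_J$, on $e$, and on the fine fields at points whose distance from $Q$ is at least $(k+1)\ell$ and is $\preceq\ell$.
\end{lemma}

\begin{proof}
If $p=0$, take $\hat\pi_Q=0$ and $c_Q=f(U(s_Q))$. Otherwise tile $\cS$ by square blocks whose side is a large constant times $\ell$. In each block choose a cell $Q_\alpha$ for every multi-index with $1\le|\alpha|\le p$. Keep these cells at distance at least $(2k+1)\ell$ from each other and from the boundary of the block.

Fix a block, and let $a$ be the value of $U$ at its center. Put $\pi_\alpha(z)=((z-a)/h)^\alpha$. For a site $s$ in the block, consider the linear map
\[
\pi\mapsto h\,(\nabla P_{h_{J+1}}\pi)(U(s)+\eta\,\cdot\,)
\]
from the span of the $\pi_\alpha$ into $L^2(\phi_1;\R^d)$. In the variable $(z-a)/h$, it consists of Gaussian smoothing, the gradient, a translation of size $\preceq1$ and a dilation of order one. It is therefore injective, and its inverse has norm $\preceq1$. By the Riesz representation, there is a vector polynomial $q_{s,\alpha}$ of degree below $p$, with coefficients $\preceq1$, whose inner product with the image of $\pi$ is the $\pi_\alpha$-coefficient of $\pi$.

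Let $\Lambda_\alpha$ be the statistic of Lemma \ref{lem:local} on $Q_\alpha$ with $w_s=\ell^{-2}h\,q_{s,\alpha}(Y_{J+1}(s)/\eta)$. It has $W\preceq h^2/\ell^2$. Given $\cG_J$, the matrix $A=(\Lambda_\alpha(\pi_{\alpha'}\circ Z))_{\alpha,\alpha'}$ has independent rows. Its mean is the identity by \eqref{eq:stein}, and its entries have second moments $\preceq1$. Hence $\E_J\det A=1$, and Hadamard's inequality gives $\E_J(\det A)^2\preceq1$. By the Paley--Zygmund inequality, Markov's inequality and Cramer's rule, there is a constant $C_0$ with
\[
\PP\big(\|A^{-1}\|\le(\log n)^{C_0}\mid\cG_J\big)\ge(\log n)^{-C_0}.
\]
Call the block successful if this event occurs. In that case put $\hat c=A^{-1}(\Lambda_\alpha(y))_\alpha$ and $\hat\pi=\sum\hat c_\alpha\pi_\alpha$. Write $f=f(a)+\sum c_\alpha\pi_\alpha+g$ with $|g(z)|\lesssim|z-a|^\beta$. Then $\hat c-c=A^{-1}(\Lambda_\alpha(g\circ Z+e))_\alpha$. Lemma \ref{lem:local} gives
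\[
\E_J[1_{\rm success}|\hat c-c|^2]\preceq h^{2\beta}+h^2/(N\ell^2).
\]

For the cell $Q$, list $\lceil(\log n)^{C_0+2}\rceil$ blocks at the required distances. Let $\hat\pi_Q$ be the estimate of the first successful one. Since $|a-U(s_Q)|\preceq h$, we may take $c_Q=f(a)$ and $b_Q\preceq h^\beta+|\hat c-c|$. If no block succeeds, take $\hat\pi_Q=c_Q=0$ and $b_Q=B$. The successes are independent given $\cG_J$, so this has probability at most $e^{-(\log n)^2}$. Summing the last display over the list completes the proof.
\end{proof}

\begin{lemma}\label{lem:func}
For each $\cG_J$-measurable vector field $M$ of finite energy there is a statistic $T(M)$ such that, on $\Omega_J$,
\[
\E_J\Big(T(M)-\int\nabla P_{h_{J+1}}f\cdot M\,dz\Big)^2\preceq\big(N^{-1}+\ell^2h^{2\beta-2}\big)\,\cE(M).
\]
\end{lemma}

\begin{proof}
Let $\Lambda_Q$ and $W_Q$ be as in Lemma \ref{lem:local}, with
\[
w_s=\frac{M(z)}{\rho(z)}\,\frac{\lambda_s(z)}{\phi_\eta(z-U(s))}\quad\text{evaluated at }z=U_{J+1}(s).
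\]
Given $\cG_J$, the vector $U_{J+1}(s)$ has density $\phi_\eta(\cdot-U(s))$. By \eqref{eq:lam}, the second ratio is $\lesssim e^{-|z-U(s)|^2/(2\eta^2)}$. Hence
\[
\sum_QW_Q\lesssim\frac1n\sum_{s\in\cS_n}\int\frac{|M|^2}{\rho^2}\lambda_s\,dz=\cE(M).
\]
By \eqref{eq:stein}, for a fixed $g$ the mean $\E_J\Lambda_Q(g\circ Z)$ equals
\[
\bar\Lambda_Q(g)=\frac1n\sum_{s\in Q}\int\nabla P_{h_{J+1}}g\cdot\frac M\rho\,\lambda_s\,dz .
\]
The target is $\sum_Q\bar\Lambda_Q(f)$. Define
\[
T(M)=\sum_Q\big\{\Lambda_Q(y-\hat\pi_Q\circ Z)+\bar\Lambda_Q(\hat\pi_Q)\big\}.
\]
Its error is $\sum_QX_Q$, where
\[
X_Q=\Lambda_Q(e)+\Lambda_Q(g_Q\circ Z)-\bar\Lambda_Q(g_Q),\qquad g_Q=f-\hat\pi_Q-c_Q .
\]
Condition on $\cG_J$ and $e$. Then $(g_Q,b_Q)$ is independent of the fine-field values used by $\Lambda_Q$, so $X_Q$ is centered. Moreover $X_Q$ depends only on the fine fields within distance $\preceq\ell$ of $Q$. It is therefore uncorrelated with all but $\preceq1$ of the other terms. Lemmas \ref{lem:local} and \ref{lem:pilot} now give
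\[
\E_J\Big(\sum_QX_Q\Big)^2\preceq\sum_Q W_Q\big(N^{-1}+\ell^2h^{-2}\E_Jb_Q^2\big)\preceq\big(N^{-1}+\ell^2h^{2\beta-2}\big)\cE(M).\qedhere
\]
\end{proof}

\noindent\textbf{\emph{Proof of the upper bound in Theorem \ref{thm:rate}}}. The estimator is set to zero outside the event
\[
\Omega'=\Omega_J\cap\Big\{\max_{s\in\cS_n}|Z(s)-U(s)|\le h\log n\Big\}.
\]
This contributes less than any power of $n^{-1}$ to the risk.

\emph{Step 1: the smoothed trend.} Put $\bar h^2=h_{J+1}^2+\tau^2$ and
\[
\mu_s(g)=n\int_{\square_s}P_{\bar h}g(U(t))\,dt,\qquad \mu(s)=\mu_s(f).
\]
Let $\gamma_0=1$. For $1\le a<m$, let $\gamma_a$ equal $\sqrt2\cos(\pi a(i-\frac12)/m)$ on the $i$th interval of length $1/m$. The products $\varphi_{ab}(s)=\gamma_a(s_1)\gamma_b(s_2)$ form an orthonormal basis of the functions that are constant on pixels. For $a\ge1$, summing the cosines gives $|\int_0^t\gamma_a|\le1/(\sqrt2a)$ and $\int_0^1\gamma_a=0$.

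For $a\ge b$ and $a\ge1$, put $\theta_{ab}(s)=(-\gamma_b(s_2)\int_0^{s_1}\gamma_a,\,0)$. For $b>a$, exchange the two coordinates. Then $|\theta_{ab}|\le1/(a\vee b)$, and integration by parts gives
\[
\frac1n\sum_s\varphi_{ab}(s)\mu(s)=\int_\cS\theta_{ab}\cdot\nabla\{(P_{\bar h}f)\circ U\}\,ds=\int\nabla P_{h_{J+1}}f\cdot M^{\theta_{ab}}\,dz .
\]
Let $\hat\mu=\sum_{(a,b)\ne0}T(M^{\theta_{ab}})\varphi_{ab}$. Since $\sum(a\vee b)^{-2}\lesssim\log n$, Lemmas \ref{lem:energy} and \ref{lem:func} yield
\begin{equation}\label{eq:mu}
\E\big[1_{\Omega_J}\|\hat\mu-\mu\|_\circ^2\big]\preceq\big(N^{-1}+\ell^2h^{2\beta-2}\big)h^{2-d_*}.
\end{equation}

\emph{Step 2: the case $h_*^{1/H}\ge1/m$.} Let $\ell$ be the smallest power of two that is at least $h_*^{1/H}\log n$. Let $K$ be the least integer above $J$ with $2^{-K}\le\ell_0$. Then \eqref{eq:JK} holds, $h_*\lesssim h\preceq h_*$, and $N\asymp n(h\wedge\ell_0^H)^2$. We have $\ell^2h^{-d_*}\lesssim1$ and $d_*\ge2$. So by \eqref{eq:bal} the right side of \eqref{eq:mu} is $\preceq\varsigma_n$.

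For $1\le|\alpha|\le p$, let $D_{s,\alpha}(g)=h^{|\alpha|}\partial^\alpha P_{\bar h}g(U(s))$. Leaving one derivative on $P_{h_{J+1}}f$ and putting the others on $\phi_\tau$ gives $D_{s,\alpha}(f)=\int\nabla P_{h_{J+1}}f\cdot M_{s,\alpha}$, with
\[
|M_{s,\alpha}(z)|\lesssim h(1+|z-U(s)|/h)^p\phi_\tau(z-U(s)).
\]
By \eqref{eq:lam}, $|M_{s,\alpha}|^2\lesssim h^{2-d}\lambda_s(z)e^{-|z-U(s)|^2/(8\tau^2)}$. On $\Omega_J$, the set $U(\cS)$ lies in a ball of radius $\log n$, and also in $\ell^{-2}$ balls of radius $O(h\log n)$. Hence
\[
\frac1n\sum_s\cE(M_{s,\alpha})\lesssim h^{2-d}\int\max_se^{-|z-U(s)|^2/(8\tau^2)}dz\preceq h^{2-d}(1\wedge\ell^{-2}h^d)\asymp h^{2-d_*}.
\]
So the squared error of $T(M_{s,\alpha})$, averaged over the sites, also obeys the bound \eqref{eq:mu}.

The $D_{s,\alpha}$ are coordinates on the polynomials of degree at most $p$ modulo constants. Indeed, their matrix in the basis $((z-U(s))/h)^\alpha$ is triangular, with bounded entries and diagonal entries $\alpha!$. Thus there are known coefficients $c_{s,\alpha}$, of size $\preceq1$ on $\Omega'$, such that
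\[
\pi(Z(s))=\mu_s(\pi)+\sum_\alpha c_{s,\alpha}D_{s,\alpha}(\pi)
\]
for every such polynomial $\pi$. Taylor expansion at $U(s)$ shows that on $\Omega'$ the identity holds for $f$ with error $\preceq h^\beta$. The estimator
\[
\hat u_n(s)=\hat\mu(s)+\sum_\alpha c_{s,\alpha}T(M_{s,\alpha})
\]
therefore has risk $\preceq\varsigma_n$.

\emph{Step 3: the case $h_*^{1/H}<1/m$.} Now $h_*<\ell_0^H$, so \eqref{eq:bal} gives $h_*=n^{-1/(2\beta+d_*)}$. It follows that $H(2\beta+d_*)<2$, that $d_*=d$, and that $\varsigma_n=h_*^{-d}/n$. Let $\ell$ be the smallest power of two that is at least $(\log n)/m$, and let $K=J+1$. Then $\ell\le\ell_0$, $h\gtrsim h_*$, $N\asymp nh^2$ and $\ell^2\preceq1/n$. The right side of \eqref{eq:mu} is $\preceq h^{-d}/n\lesssim\varsigma_n$.

Define the weights
\[
\varpi(s)=\frac{(\lambda_s*\phi_{h_{J+1}})(Z(s))}{\phi_h(Z(s)-U(s))}.
\]
They are bounded on $\Omega_J$, because $\bar h^2=h^2-3\eta^2/4$ and $U$ varies by $O(h)$ on a pixel. Put $\chi=\varpi y-\mu-e$. Given $\cG_J$ and $e$, the variable $\chi(s)$ is a centered function of $(Z-U)(s)$. Also $\E_J\chi(s)^2\lesssim1$. Define
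\begin{align*}
\tilde y(s)&=y(s)+\sum_{i=1}^k(-1)^i\binom ki(\varpi y-\hat\mu)(s+i\ell\epsilon_s),\\
\xi(s)&=\Delta_\ell e(s)+\sum_{i=1}^k(-1)^i\binom ki\chi(s+i\ell\epsilon_s).
\end{align*}
Then $\tilde y-u-\xi$ is a fixed combination of shifts of $\mu-\hat\mu$. By \eqref{eq:mu}, $\E[1_{\Omega_J}\|\tilde y-u-\xi\|_\circ^2]\preceq\varsigma_n$.

Split the sites into $\preceq1$ classes, each with spacing at least $(2k+1)\ell$. Fix a class, and condition on $\cG_J$ and on the values of $Z$ in the class. We claim that the second-moment matrix of $\xi$ on the class has bounded operator norm. The terms from $e_2$ are independent. The terms from $\chi$ are orthogonal and unaffected by the conditioning on $Z$, since all the points $s+i\ell\epsilon_s$, $0\le i\le k$, are $\ell$-separated. On each half of $\cS$, the field $\Delta_\ell e_1$ has spectral density $\lesssim(\ell^{-1}\vee|\omega|)^{-2\nu-2}$. Periodizing over $2\pi m\mathbb Z^2$ shows that its covariance matrix has norm $\lesssim n\ell^{2\nu+2}\le1$. This proves the claim.

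Partition $[0,1]^d$ into cubes of side $\asymp h_*$. Within each class, let $\hat u_n$ be the orthogonal projection of $\tilde y$ on the piecewise polynomials of degree $p$ in $x(s)$. Each projection preserves constants, has rank $\lesssim h_*^{-d}$, and is fixed by the conditioning above. Summing over the classes, the risk is $\preceq h_*^{2\beta}+h_*^{-d}/n+\varsigma_n\lesssim\varsigma_n$.

In both cases, centering $\hat u_n$ leaves the loss unchanged. \hfill$\square$

\medskip
\noindent\textbf{\emph{Proof of the lower bound in Theorem \ref{thm:rate}}}. In this proof $h\asymp h_*$ is the reciprocal of an integer. Fix a smooth $\psi\not\equiv0$ supported in $(0,1)^d$, with $0\le\psi\le1$. Tile the unit cube of the $z$-space by cubes $A$ of side $h$, and let $\psi_A$ be the rescaled copies of $\psi$. Use the prior
\[
f=b\sum_A\zeta_A\psi_A,\qquad b=\varepsilon h^\beta,
\]
where the $\zeta_A$ are independent fair signs, independent of $Z$. For small $\varepsilon$, the function $f\circ\Psi^{-1}$, extended by zero, lies in $\cH^\beta(B)$.

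Put $v_A=\psi_A\circ Z$, $m_A=\|v_A\|_n^2$ and $I_A=v_A^\top\Sigma^{-1}v_A$. A bar denotes the mean over the sites. Let $L_n=\log n$ if $Hd=2$, and $L_n=1$ otherwise. We have $\E\sum_Am_A\ge c_1$ for a constant $c_1>0$. By Lemma \ref{lem:dec}(c),
\begin{align}
\E\sum_Am_A^2\le\E\sum_A\bar v_A^2&\le n^{-2}\sum_{s,t}\PP\big(|Z(s)-Z(t)|\le\sqrt d\,h\big)\nonumber\\
&\lesssim\frac1n+\int_0^2(1\wedge h^dr^{-Hd})\,r\,dr\lesssim L_nh^{d_*}.\label{eq:mass}
\end{align}

Each $v_A$ is stationary on $\R^2$. Let $F$ be the spectral measure of $t\mapsto\sum_A\E v_A(0)v_A(t)$, and let $a_\omega=(e^{i\omega\cdot s})_{s\in\cS_n}$. By \eqref{eq:cm} and $\Sigma\ge\sigma^2I$,
\[
a_\omega^*\Sigma^{-1}a_\omega\lesssim n\wedge(1+|\omega|)^{2\nu+2}\lesssim1+n(1\wedge\ell_0^2|\omega|^2).
\]
The quantity $1\wedge\ell_0^2|\omega|^2$ is comparable to the average of $|1-e^{i\omega\cdot t}|^2$ over $|t|\le\ell_0$. Also $F(\R^2)\le1$, and
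\[
\int|1-e^{i\omega\cdot t}|^2\,dF=\sum_A\E(v_A(t)-v_A(0))^2\lesssim1\wedge(|t|^{2H}/h^2).
\]
Using \eqref{eq:bal}, we obtain
\begin{equation}\label{eq:info}
\E\sum_AI_A=\int a_\omega^*\Sigma^{-1}a_\omega\,dF\lesssim n(1\wedge\ell_0^{2H}/h^2)\asymp h^{-2\beta-d_*}.
\end{equation}

The posterior mean is the Bayes estimator, and $\|v\|_\circ^2=\|v\|_n^2-\bar v^2$. The $v_A$ have disjoint supports. So the Bayes risk is at least
\[
b^2\,\E\sum_Am_A\Var(\zeta_A\mid y,Z)-\E\bar u^2,\qquad\text{where }\E\bar u^2=b^2\,\E\sum_A\bar v_A^2 .
\]
Given $Z$ and the other signs, the two laws of $y$ indexed by $\zeta_A$ are within $b\sqrt{I_A}$ in total variation, by Pinsker's inequality. Hence $\E[\Var(\zeta_A\mid y,Z)\mid Z]\ge1-b\sqrt{I_A}$. By the Cauchy--Schwarz inequality, \eqref{eq:mass} and \eqref{eq:info}, the Bayes risk is at least
\[
b^2\big(c_1-C\varepsilon\sqrt{L_n}-CL_nh^{d_*}\big).
\]
Take $\varepsilon$ to be a small multiple of $L_n^{-1/2}$. \hfill$\square$

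\subsection{Proof of Corollary \ref{cor}}

Since $f_0-\bar u\in\cH^\beta(2B)$, the definition of $\hat f$ and \eqref{eq:approx} give
\[
\|\hat f\circ x-\hat u_n\|_n\le\|u-\bar u-\hat u_n\|_n+C\sqrt{\varsigma_n}=\|\hat u_n-u\|_\circ+C\sqrt{\varsigma_n}.
\]
The first claim follows from Theorem \ref{thm:rate}.

For the second, let $g=x_1-\int_\cS x_1$, $a=\int_\cS e_1$ and $b=\int_\cS e_1g$. Given $x$, the pair $(a,b)$ is a nondegenerate Gaussian vector. So the event $\{|a|\le B,\ 0<|b|\le B\}$ has positive probability. On this event $u+a+bg$ comes from a member of $\cH^\beta(3B)$. Since $\int g^2\le1$, \eqref{eq:approx} gives
\[
\|y-\hat f_{\rm LS}\circ x\|_n^2\le\|e-a-bg\|_n^2+o_P(1)\le\|e\|_\circ^2-b^2+o_P(1).
\]
On the other hand, $\|y-\hat f_{\rm LS}\circ x\|_n\ge\|e\|_\circ-\|\hat f_{\rm LS}\circ x-u\|_\circ$, and $\|e\|_\circ$ converges in probability to a finite positive limit. On the event, the loss is thus at least $b^2/(2\|e\|_\circ)-o_P(1)$ in norm. Fatou's lemma completes the proof. \hfill$\square$

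\subsection{Proof of Theorem \ref{thm:thr}}

Let $\mathcal K=\{f_0\circ x:f_0\in\cH^\beta(B)\}$. It is a compact, convex, symmetric subset of $C(\cS)$. The first lemma is a standard convexity argument; compare \citet{Don}.

\begin{lemma}\label{lem:red}
Fix a continuous $x$. If $\mathcal K\cap\cW$ contains only constants, then $\mathcal R_n(x)\to0$. Otherwise $\liminf_n\mathcal R_n(x)>0$.
\end{lemma}

\begin{proof}
Suppose $v\in\mathcal K\cap\cW$ is nonconstant. Then $\|v\|_\circ$ has a positive limit. By \eqref{eq:cm}, the laws of $y$ with means $0$ and $v$ have bounded Kullback--Leibler divergence. The two-point bound gives the second claim.

Now suppose that only constants occur. Fix $s,t\in\cS$. Let $\mathcal B$ be the unit ball of $\cW$, which is compact in $C(\cS)$, and let $w$ range over the finitely supported signed measures. The minimax theorem for bilinear functions, with one compact convex domain, gives
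\[
\inf_w\sup_{(v,g)\in\mathcal K\times\mathcal B}\{v(s)-v(t)-w(v)+w(g)\}=\sup_{v\in\mathcal K\cap\mathcal B}\{v(s)-v(t)\}=0 .
\]
The inner supremum on the left equals $\sup_{\mathcal K}|v(s)-v(t)-w(v)|+\|w\|_{\cW^*}$. By \eqref{eq:cm}, a suitable $w(u+e_1)$ thus estimates $u(s)-u(t)$ with arbitrarily small worst-case mean squared error. The set $\mathcal K$ is equicontinuous, so averages of $y$ over slowly shrinking neighborhoods estimate each value of $u+e_1$ consistently, uniformly in $u\in\mathcal K$. Equicontinuity also shows that finitely many differences $u(s)-u(t)$ determine $u$ modulo constants to any given accuracy.
\end{proof}

\begin{lemma}\label{lem:rigid}
If $\beta>\beta_c$, then almost surely $\mathcal K\cap\cW$ contains only constants.
\end{lemma}

\begin{proof}
Decreasing $\nu$ enlarges $\cW$, and $\beta_c$ is continuous in $\nu$. H\"older spaces are nested, and $\beta_c<1/H$. So we may assume $\nu<1$ and $\beta<1/H$. Choose $\vartheta>0$ with
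\[
\vartheta\kappa<2\nu,\qquad c_2:=\beta H(1+\vartheta)-1>0 .
\]
Let $v=f\circ Z\in\mathcal K\cap\cW$, and let $\epsilon$ be a coordinate vector of $\R^2$. None of the null sets below depends on $v$.

\emph{Step 1: $f$ is flat on $Z(\cS)$.} For fixed $s$, consider the limit points of $r^{-H}(Z(s+r\epsilon)-Z(s))$ as $r\to0$ along powers of two. They are unchanged if the smooth field $U_j$ is subtracted from $Z$. Every closed ball contains a limit point with positive probability, and hence almost surely by Kolmogorov's zero--one law. By Fubini's theorem, almost surely the limit set is all of $\R^d$ for almost every $s$.

The gradient of $v$ lies in $L^q$ for some $q>2$, so $v$ is differentiable almost everywhere. Take $s$ with both properties. Suppose that the first nonzero nonconstant Taylor term of $f$ at $Z(s)$ has degree $i\le p$. Along a subsequence we would have $|v(s+r\epsilon)-v(s)|\asymp r^{iH}$. Since $iH<1$, this contradicts differentiability. By continuity, all derivatives of $f$ of orders $1,\dots,p$ vanish on $Z(\cS)$. Therefore
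\begin{equation}\label{eq:flat}
|v(s)-v(t)|\lesssim|Z(s)-Z(t)|^\beta,\qquad s,t\in\cS .
\end{equation}

\emph{Step 2: matched pairs.} Fix a closed square $Q$ in the interior of $\cS$. Let $\gamma$ be the uniform law on the disc of radius $1/4$ about $\epsilon$. For small $r$ put $\varepsilon=r^\vartheta$. For $t=s+ra$ with $a$ in this disc, let
\[
E_{st}=\{|Z(t)-Z(s)|\le(\varepsilon r)^H\},\qquad\text{so that }\PP(E_{st})\asymp\varepsilon^{Hd}.
\]
Define random elements of $\cW^*$ by
\[
S_r(g)=\int_Q\int\frac{1_{E_{st}}}{\PP(E_{st})}\,\frac{g(t)-g(s)}r\,\gamma(da)\,ds,\qquad S_0(g)=\int_Q\partial_\epsilon g .
\]
We show that $\E\|S_r\|_{\cW^*}^2$ is bounded.

For two pairs $(s,t)$ and $(s',t')$, put $D=|s-s'|\vee|t-t'|$. One of $s',t'$ is at distance $\gtrsim r\wedge D$ from the other three points. For instance, if $D=|t-t'|$, then $t'$ works when $|t'-s|\ge r/4$, and $s'$ works otherwise. Lemma \ref{lem:dec}(c) gives
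\[
\frac{\PP(E_{st}\cap E_{s't'})}{\PP(E_{st})\PP(E_{s't'})}\lesssim\{\varepsilon\vee(1\wedge D/r)\}^{-Hd}.
\]
The reproducing kernel of $\cW$ is a Mat\'ern covariance of smoothness $\nu<1$. Its variogram at lag $s$ is $O(|s|^{2\nu})$, and its second derivatives are $O(|s|^{2\nu-2})$. Hence
\[
|\langle\delta_t-\delta_s,\delta_{t'}-\delta_{s'}\rangle_{\cW^*}|\lesssim r^2(r+|s-s'|)^{2\nu-2}.
\]
Treat $D>r$ and $D\le r$ separately, and in the second case substitute $w=(s'-s,t'-t)/r\in\R^4$. This yields
\[
\E\|S_r\|_{\cW^*}^2\lesssim\int_Q\int_Q|s-s'|^{2\nu-2}\,ds\,ds'+r^{2\nu}\int_{|w|\le2}(\varepsilon\vee|w|)^{-Hd}\,dw\lesssim1+r^{2\nu-\vartheta\kappa}\log\frac1r\lesssim1 .
\]

\emph{Step 3: passage to the limit.} Fix $j$. The increment of $U_j$ over a pair is $O(r)=o(r^H)$. Comparing Gaussian densities shows that $\PP(E_{st}\mid\cG_j)/\PP(E_{st})\to1$ boundedly as $r\to0$. Thus $\E[XS_r(g)]\to\E[X]S_0(g)$ for every smooth $g$ and every bounded $\cG_j$-measurable $X$. As $j$ varies, the products $Xg$ span a dense subspace of $L^2(\sigma(Y_0,Y_1,\dots);\cW)$. By Step 2, $S_r\to S_0$ weakly in $L^2(\PP;\cW^*)$.

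By Mazur's lemma there are deterministic convex combinations $\tilde S_i$ of $\{S_{2^{-j}}:j\ge i\}$ that converge strongly to $S_0$. Along a subsequence, $\tilde S_i\to S_0$ in $\cW^*$ almost surely.

On the other hand, \eqref{eq:flat} gives
\[
|S_r(v)|\lesssim r^{c_2}\int_Q\int\frac{1_{E_{st}}}{\PP(E_{st})}\,\gamma(da)\,ds .
\]
The right side has mean at most $r^{c_2}$, so it tends to zero almost surely along powers of two. Hence $S_0(v)=0$. This holds for both coordinate directions and all rational squares $Q$. Therefore $\nabla v=0$.
\end{proof}

\begin{lemma}\label{lem:flex}
If $0<\beta<\beta_c$, then almost surely there is a nonconstant $v\in\cW$ with $|v(s)-v(t)|\le C|Z(s)-Z(t)|^\beta$ on $\cS\times\cS$, for a random finite $C$.
\end{lemma}

\begin{proof}
Here $\kappa=Hd-4>0$. Choose $\vartheta$ and $\theta$ such that
\[
\beta H(1+\vartheta)<1,\qquad 2(\nu\wedge1)<\theta<\vartheta\kappa .
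\]
Call a pair $s\ne t$ \emph{close} if $|Z(s)-Z(t)|\le|s-t|^{H(1+\vartheta)}$. We construct a nearly Lipschitz $v$ that takes equal values at all close pairs of small diameter. We use the standard almost sure bound
\begin{equation}\label{eq:mod}
|Z(s)-Z(t)|\le C|s-t|^H\sqrt{\log(3/|s-t|)} .
\end{equation}

First, $Z$ is almost surely injective on $\cS$. Indeed, consider a double point with separation at least a fixed $r>0$. By \eqref{eq:mod}, each sufficiently fine grid of mesh $a$ then has a pair with separation at least $r/2$ and $|Z(s)-Z(t)|\le a^H\log(1/a)$. The probability of this is $O(a^{\kappa}\log^d(1/a))$, which tends to zero.

\emph{Step 1: close pairs are sparse.} Fix an integer $q>2/(\vartheta\kappa)$ and put $A=20q$. Let $r_j=L^{-j}$, where $L\ge A+1$ is chosen below. For $r=r_j$, tile the plane by squares of side $r$ and take a grid of mesh $\asymp r^{1+\vartheta}$ in $\cS$. Mark a square if it contains a grid point $s$ for which some grid point $t$ satisfies
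\[
r/(2L)\le|s-t|\le2r,\qquad |Z(s)-Z(t)|\le r^{H(1+\vartheta)}\log(1/r).
\]
Let $B_j$ be the union of the marked squares, and let $D_j$ be its open $5r_j$-neighborhood.

Each square has $O(r^{-4\vartheta})$ candidate pairs. By Lemma \ref{lem:dec}(c) and successive conditioning, $i$ given squares at mutual distance at least $5r$ are all marked with probability at most $\{C_Lr^{\vartheta\kappa}\log^d(1/r)\}^i$. If a component of $D_j$ has diameter above $Ar$, then $q$ such squares are marked within distance $O(Ar)$ of each other. There are $O(r^{-2})$ such configurations. By Markov's inequality, the Borel--Cantelli lemma and \eqref{eq:mod}, almost surely the following hold for all large $j$.
\begin{enumerate}
\item[(i)] At most $r_j^{\theta-2}$ squares are marked.
\item[(ii)] Every component of $D_j$ has diameter at most $Ar_j$.
\item[(iii)] Every close pair with $r_{j+1}<|s-t|\le r_j$ lies in an open disc of radius $2r_j$ centered in $B_j$.
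\end{enumerate}

\emph{Step 2: flattening.} Fix $g\in C_c^\infty(\R^2)$ that is nonconstant on $\cS$, and put $v_{j_0}=g$ for a large $j_0$. Let $0\le\chi_j\le1$ be smooth, equal to one on the $3r_j$-neighborhood of $B_j$ and zero outside its $4r_j$-neighborhood, with $|\nabla^i\chi_j|\le Cr_j^{-i}$ for $i=1,2$. For $j>j_0$, choose a point $s_D$ in each component $D$ of $D_j$. Set $v_j=v_{j-1}$ off $D_j$, and
\[
v_j=v_{j-1}+\chi_j\{v_{j-1}(s_D)-v_{j-1}\}\quad\text{on }D .
\]
Let $N_j=\|\nabla v_j\|_\infty+r_j\|\nabla^2v_j\|_\infty$. By (ii) and the product rule,
\[
\|\nabla^i(v_j-v_{j-1})\|_\infty\le CAr_j^{1-i}N_{j-1},\qquad i=0,1,2 .
\]
Thus $N_j\le A_1N_{j-1}$, with $A_1$ independent of $L$. It follows that $N_j\lesssim r_j^{-\delta}$ uniformly in $j_0$, where $\delta=\log A_1/\log L$. Choose $L$ so large that
\[
\delta<\theta/2-(\nu\wedge1),\qquad \delta<1-\beta H(1+\vartheta).
\]
Then $v_j$ converges uniformly to some $v$, with $\|v-v_j\|_\infty\lesssim r_j^{1-\delta}$. Consequently $|v(s)-v(t)|\lesssim|s-t|^{1-\delta}$, and $v$ is nonconstant on $\cS$ when $j_0$ is large.

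If $\nu\ge1$, then $\theta>2$. By (i) no square is marked, so $v=g\in\cW$. If $\nu<1$, then $D_j$ has area $\lesssim r_j^\theta$. Interpolation between $W^1$ and $W^2$ gives
\[
\|v_j-v_{j-1}\|_{W^{1+\nu}}\lesssim r_j^{\theta/2-\nu-\delta}.
\]
This is summable, so again $v\in\cW$.

\emph{Step 3: the inequality.} The function $v_j$ is constant on each open disc of radius $3r_j$ centered in $B_j$. If $v_{i-1}$ is constant on a disc, then by (ii) $v_i$ is constant on the concentric disc whose radius is smaller by $Ar_i$. Since $\sum_{i>j}Ar_i\le r_j$, property (iii) gives $v(s)=v(t)$ for every close pair with $|s-t|\le r_{j_0+1}$. For a pair with $|s-t|\le r_{j_0+1}$ that is not close,
\[
|v(s)-v(t)|\lesssim|s-t|^{1-\delta}\le|s-t|^{\beta H(1+\vartheta)}\le|Z(s)-Z(t)|^\beta .
\]
For $|s-t|\ge r_{j_0+1}$, injectivity and compactness bound $|Z(s)-Z(t)|$ away from zero.
\end{proof}

\noindent\textbf{\emph{Proof of Theorem \ref{thm:thr}}}. Part (a) follows from Lemmas \ref{lem:red} and \ref{lem:rigid}.

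For (b), take $v$ from Lemma \ref{lem:flex}. The map $\Psi$ is bi-Lipschitz on compact sets. So $v=g\circ x$ for a function $g$ on the compact set $x(\cS)$ that satisfies $|g(a)-g(a')|\le C|a-a'|^\beta$. Assign the value zero to all derivatives of orders $1,\dots,p$ on this set. These data satisfy Whitney's compatibility conditions of order $\beta$. By the extension theorem \citep[Chapter VI, Theorem 4]{EStein}, $g$ therefore extends to a function on $\R^d$ with bounded derivatives up to order $p$ whose derivatives of order $p$ are $(\beta-p)$-H\"older. A small multiple of the extension lies in $\cH^\beta(B)$. Thus $\mathcal K\cap\cW$ contains a nonconstant function, and Lemma \ref{lem:red} applies. \hfill$\square$

\end{document}
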